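# Adaptive Experimental Design for Second-Order Accurate Treatment Effect Inference: An Edgeworth Expansion for Nearest Neighbor Allocation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An *adaptive experiment* lowers the variance of an estimated treatment effect by learning the probability of treatment from earlier subjects. Kato (2020) updates this probability after every subject by *k-nearest neighbor regression* and obtains asymptotic normality with the variance of an oracle design. Later work weakened the assumptions and sharpened the bounds on the mean squared error. This paper determines the accuracy of the normal approximation itself.

We prove that, with $T$ subjects, the studentized estimator is normal up to an error of order $T^{-1/2}$. This optimal order holds in every dimension and for every Hölder exponent, however slowly the allocation is learned. Under continuity alone, it holds up to a power of $\log T$. For Hölder models with a non-lattice score, we also obtain a one-term *Edgeworth expansion*, which coincides with that of the independent oracle experiment. It yields confidence bounds with coverage error $o(T^{-1/2})$, without batching or discarding observations. Without studentization, the error has the order of the normalized regret, which can be polynomially larger. The results cover both the inverse probability weighted estimator and the efficient doubly robust estimator.

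# Chapter 1. Introduction

A randomized experiment usually ends with an estimate of the *average treatment effect* and a confidence interval. Assigning treatments adaptively can shorten the interval, but it makes the observations dependent. A martingale central limit theorem shows that the interval has the right coverage in the limit. It does not say whether the coverage is as reliable as in an ordinary trial. This is a particular concern for nonparametric allocation rules, which converge slowly when there are many covariates.

## 1.1 History of Inference in Adaptive Experiments

**Efficient Designs:** Hahn et al. (2011) learn the variance-minimizing allocation in two stages. Kato (2020) makes the design fully sequential, and gives a central limit theorem (Theorem 5.2.1 there) and a regret bound (Theorem 5.3.1 there). Kato et al. (2020) and Cook et al. (2023) treat the efficient doubly robust version. The regret has been studied further by Dai et al. (2023), Li et al. (2024), Chen et al. (2025), and Li and Simchi-Levi (2026). Shen et al. (2026) and Leiner et al. (2026) give central limit theorems for wider classes of adaptive experiments.

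**Rates for Martingales:** For bounded martingale differences with constant conditional variances, the best general Berry–Esseen bound is of order $T^{-1/2}\log T$ (Bolthausen, 1982). Random conditional variances cost much more. If their average fluctuates at order $T^{-1/2}$, the general bounds give at best $T^{-1/4}$, with or without self-normalization, and their exponents are sharp (Mourrat, 2013; Fan and Shao, 2018).

**Asymptotic Expansions:** Expansions for martingales are known for smooth test functions (Mykland, 1993) and under Malliavin nondegeneracy (Yoshida, 1997). For sequential designs in linear models, Woodroofe (1989) gives expansions averaged over a prior. Park and Yoshida (2023) treat batched bandits. We know of no earlier $T^{-1/2}$ bound or uniform Edgeworth expansion for the usual studentized estimator under a fully sequential nonparametric allocation.

## 1.2 Stability of an Adaptive Design

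Convergence rates of the allocation cannot give our result (Remark 1). We study instead what happens when one subject is replaced and the experiment is run again. The replacement changes some later assignments, and these change further ones. We show that this cascade stays small and local. Because the variance is stationary at the optimal allocation, the cascade has an even smaller effect on the variance.

Replace-one conditions are familiar from Bousquet and Elisseeff (2002) and Wu (2005). We also borrow Lindeberg's argument with the remaining variance from Bolthausen (1982), and the counting of disagreement paths from van den Berg and Maes (1994).

## 1.3 Our Contributions

- We prove an Edgeworth expansion for any policy that is accurate and stable (Theorem 3.1.1).
- We prove that nearest neighbor allocation has both properties (Lemma 5.1.1).
- We thereby strengthen the central limit theorem of Kato (2020), and its doubly robust version, to an Edgeworth expansion and an optimal Berry–Esseen bound (Theorems 5.2.1 and 5.3.1).
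- We show that the regret determines the error of the unstudentized statistic. This error can be at least of order $T^{-3/(2m)}$ in a smooth model with $m\ge4$ covariates (Proposition 5.3.1).

## 1.4 Organization of this Paper

Chapter 2 fixes the setting, and Chapter 3 treats general stable policies. Chapter 4 states the algorithm, and Chapter 5 proves the main results for it. Standard tools are collected in the Appendix.

# Chapter 2. Problem Formulation

Subject $t$ has a feature $X_t\in[0,1]^m$ with law $P_X$ and potential outcomes with $|Y_t(d)|\le\overline Y$ for $d=0,1$. Let $\xi_t$ be an independent uniform variable on $[0,1]$. The vectors $O_t=(X_t,Y_t(1),Y_t(0),\xi_t)$ are i.i.d. We write $\mathcal F_t=\sigma(O_1,\dots,O_t)$, $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, and
$$\mu_d(x)=\mathbb E[Y_t(d)\mid X_t=x],\qquad \nu_d(x)=\mathbb E[Y_t^2(d)\mid X_t=x].$$
Throughout, $T\ge3$ and $L=\log T$. The standard normal distribution function and density are $\Phi$ and $\phi$.

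## 2.1 Parameter of Interest and Estimators

The target is $\theta=\mathbb E[Y_t(1)-Y_t(0)]$. A *policy* is a sequence of rules
$$a_t(x)=(\pi_t(x),h_{t,1}(x),h_{t,0}(x))\in[\varepsilon,1-\varepsilon]\times[-\overline Y,\overline Y]^2,$$
each a measurable function of $x,O_1,\dots,O_{t-1}$. The treatment is $D_t=I[\xi_t\le\pi_t(X_t)]$, and the outcome is $Y_t=Y_t(D_t)$. With the rule evaluated at $X_t$, the score is
$$\Gamma_t=\frac{D_t(Y_t-h_{t,1})}{\pi_t}-\frac{(1-D_t)(Y_t-h_{t,0})}{1-\pi_t}+h_{t,1}-h_{t,0}.$$
The variables $Z_t=\Gamma_t-\theta$ are bounded martingale differences. Define
$$\hat\theta_T=\frac1T\sum_{t=1}^T\Gamma_t,\qquad \hat\sigma^2=\frac1T\sum_{t=1}^T(\Gamma_t-\hat\theta_T)^2,\qquad \tau_T=\frac{\sqrt T(\hat\theta_T-\theta)}{\hat\sigma},$$
with $\tau_T=0$ if $\hat\sigma=0$. We treat two cases together.

- **IPW case** (inverse probability weighting): all rules have $h_{t,d}=0$. Put $h_d^*=0$ and $v_d=\nu_d$.
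- **DR case** (doubly robust): put $h_d^*=\mu_d$ and $v_d=\nu_d-\mu_d^2$.

The IPW case is the estimator (3.2) of Kato (2020). The variance in that thesis's central limit theorem belongs to (3.2), rather than to its ratio version (3.1). For example, if $Y_t(1)=Y_t(0)=1$, the ratio version equals zero while the stated variance is 4.

## 2.2 Oracle Experiment

We assume $v_d\ge\underline v$ for a known $\underline v>0$, and take $\varepsilon=\sqrt{\underline v}/(\sqrt{\underline v}+\overline Y)$. The oracle rule is
$$a^*=(\pi^*,h_1^*,h_0^*),\qquad \pi^*=\frac{\sqrt{v_1}}{\sqrt{v_1}+\sqrt{v_0}}.$$
Let $Z^*$ be its centered score, $\sigma^2=\mathbb E[Z^{*2}]$ and $\kappa=\mathbb E[Z^{*3}]$. We assume $\sigma\ge\underline\sigma>0$. In the DR case, $\sigma^2$ is the minimized efficiency bound of Hahn et al. (2011). Following Kato (2020), set
$$\texttt{regret}=\mathbb E[(\hat\theta_T-\theta)^2]-\frac{\sigma^2}{T}=\frac1{T^2}\sum_{t=1}^T(\mathbb E Z_t^2-\sigma^2).$$

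The variable $Z^*$ is *non-lattice* if $|\mathbb Ee^{iuZ^*}|<1$ for all $u\ne0$. It satisfies *Cramér's condition* if also $\limsup_{|u|\to\infty}|\mathbb Ee^{iuZ^*}|<1$. Both hold, for example, when one potential outcome has a conditional density given the feature.

In Chapters 2 and 3, positive constants $c,C$ depend only on $\overline Y,\underline v,\underline\sigma$. Let $Z(a)$ be the centered score under a fixed value $a$ of the rule, and let $\mathcal V(a,x)=\mathbb E[Z(a)^2\mid X=x]$.

**Lemma 2.2.1.** If $g$ is complex valued and $\ell$-Lipschitz on the range of the scores, then
$$|\mathbb E[g(Z(a))-g(Z(a'))\mid X=x]|\le C\ell|a-a'|.$$
Moreover, $\mathcal V(a,x)\ge\mathcal V(a^*(x),x)$, so that $\mathbb E_{t-1}Z_t^2\ge\sigma^2$, and
$$|\mathcal V(a,x)-\mathcal V(a',x)|\le C\big(|a-a^*(x)|+|a'-a^*(x)|\big)|a-a'|.$$

## 2.3 Proof of Lemma 2.2.1

The two assignments differ with probability $|\pi-\pi'|$. When they agree, the scores differ by at most $C|a-a'|$. This gives the first claim. Conditioning on the assignment gives
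$$\mathcal V=\frac{\nu_1-\mu_1^2}{\pi}+\frac{\nu_0-\mu_0^2}{1-\pi}+\pi(1-\pi)\Big(\frac{\mu_1-h_1}{\pi}+\frac{\mu_0-h_0}{1-\pi}\Big)^2+(\mu_1-\mu_0-\theta)^2.$$
In the IPW case, this is $\nu_1/\pi+\nu_0/(1-\pi)$ plus a term free of $\pi$. In both cases, $a^*(x)$ is a minimizer at which the gradient in the free coordinates vanishes. The Hessian is bounded, which gives the last claim. □

# Chapter 3. Second-Order Inference from Samples with Dependency

## 3.1 Edgeworth Expansion under a Stable Policy

Let $a_t^{(s)}$ be the rule at time $t$ when $O_s$ is replaced by an independent copy $O_s'$ and the whole experiment is run again.

**Definition 3.1.1.** Let $\delta\ge T^{-1/4}$ and $\Lambda\ge1$. A policy is *$(\delta,\Lambda)$-regular* at horizon $T$ if it has the following two properties.

- **Accuracy.** There are numbers $\delta_1\ge\dots\ge\delta_T$ with average at most $\delta$ such that, with probability at least $1-T^{-9}$, we have $\|a_t-a^*\|_{L^\infty(P_X)}\le\delta_t$ for all $t\le T$.
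- **Stability.** For each $s<t\le T$, with probability at least $1-T^{-9}$, we have $\int|a_t-a_t^{(s)}|\,dP_X\le\Lambda/s$.

Put $\Delta=\delta\Lambda^2L^4$ and
$$\mathcal E_T(y)=\Phi(y)+\frac{\kappa}{6\sigma^3\sqrt T}(2y^2+1)\phi(y).$$
This is the expansion of Student's statistic for i.i.d. copies of $Z^*$ (Hall, 1987).

**Theorem 3.1.1.** For a $(\delta,\Lambda)$-regular policy, the following hold.

1. $\sup_y|\mathbb P(\tau_T\le y)-\Phi(y)|\le C(1+\Delta)/\sqrt T$.
2. If $Z^*$ is non-lattice and $\Delta\to0$ as $T\to\infty$, then $\sup_y|\mathbb P(\tau_T\le y)-\mathcal E_T(y)|=o(T^{-1/2})$.
3. Under Cramér's condition, the last supremum is at most $C'\Delta/\sqrt T$, where $C'$ also depends on the law of $Z^*$.

**Remark 1.** Accuracy alone is not enough. In the IPW case, let $\pi^*=1/2>\varepsilon$, let $T$ be even and let $\delta$ be small. Use $\pi^*$ throughout, except that the second half uses $\pi^*+\delta$ if $\sum_{t\le T/2}Z_t>0$. The standard deviation $\sigma'$ under that rule satisfies $\sigma'/\sigma-1\asymp\delta^2$. The classical Berry–Esseen theorem, applied to each half, gives
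$$\mathbb P(\tau_T\le0)=\frac38+\frac{\arctan(\sigma'/\sigma)}{2\pi}+O(T^{-1/2}).$$
The error at zero is therefore of order $\delta^2$ whenever $\delta\gg T^{-1/4}$.

## 3.2 The Unstudentized Statistic

Let $K_T=\sup_y|\mathbb P(\sqrt T(\hat\theta_T-\theta)\le\sigma y)-\Phi(y)|$.

**Theorem 3.2.1.** For a $(\delta,\Lambda)$-regular policy,
$$cT\cdot\texttt{regret}-\frac{C(1+\Delta)}{\sqrt T}\le K_T\le CT\cdot\texttt{regret}+\frac{C(1+\Delta)}{\sqrt T}.$$

## 3.3 Proofs

We treat the second half of the experiment by Fourier analysis, conditionally on the first half. This leaves a smooth function of the first half, which we treat by Taylor expansion. We may assume that $T$ is large and, since the rules are bounded, that $\delta\le C$.

### 3.3.1 Preliminaries

Project $a_t(x)$ onto the ball of radius $\delta_t$ around $a^*(x)$. The result is again a policy, and it is stable because the projection is 1-Lipschitz. With probability at least $1-T^{-9}$, no score changes. Thus we may assume that accuracy holds surely.

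Put $N=\lfloor T/2\rfloor$ and $n=T-N$. Then $\delta_t\le2\delta$ for $t>N$.

**Lemma 3.3.1.** Let $s<t$, and let $g$ be an $\mathcal F_{s-1}$-measurable function with Lipschitz constant at most a number $\ell$. Then
$$\|(\mathbb E_s-\mathbb E_{s-1})g(Z_t)\|_8\le C\ell\Lambda/s,\qquad \|(\mathbb E_s-\mathbb E_{s-1})Z_t^2\|_8\le C\delta_t\Lambda/s.$$

*Proof.* Write $\mathbb E_{t-1}g(Z_t)=m_g(a_t)$. The first difference equals $\mathbb E_s[m_g(a_t)-m_g(a_t^{(s)})]$. Stability and boundedness give $\|\int|a_t-a_t^{(s)}|\,dP_X\|_8\le C\Lambda/s$. The two claims now follow from the two Lipschitz bounds of Lemma 2.2.1. □

Define
$$S_t=\frac1{\sqrt T}\sum_{i\le t}Z_i,\qquad Q_t=\frac1T\sum_{i\le t}Z_i^2,\qquad H_t=\mathbb E_tQ_T.$$
By Lemma 3.3.1, the martingale $H_t$ has increments
$$\beta_t=\frac{Z_t^2-\mathbb E_{t-1}Z_t^2}{T}+\omega_t,\qquad \omega_t=\frac1T\sum_{i>t}(\mathbb E_t-\mathbb E_{t-1})Z_i^2,\qquad \|\omega_t\|_8\le\frac{C\delta\Lambda}{t}.\tag{3.1}$$
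For $t\le N$, the state $(S_t,Q_t,H_t)$ lies in the convex set
$$\mathcal D=\{(S,Q,H):Q\ge0,\ H-Q\ge\sigma^2/2,\ H\le C\}.$$

Fix $|y|\le L$, and let $b(H)$ be either $y\sqrt H$ or the constant $y\sigma$. We expand $\mathbb P(S_T\le b(Q_T))$. On $\mathcal D$, define
$$w=\frac{b(H)-S}{\sqrt{H-Q}},\qquad f=\Phi(w)-\Phi\Big(\frac{b(H)}{\sqrt H}\Big),$$
$$J=f_{SQ}+f_{SH}+\frac16f_{SSS}=\phi(w)\Big(\frac{b'(H)\,w}{H-Q}-\frac{w^2-1}{6(H-Q)^{3/2}}\Big).$$
Their values at the state at time $t$ are written $w_t,f_t,J_t$.

### 3.3.2 The Second Half

Put $\lambda=b'(H_N)/\sqrt T$, so that $|\lambda|\le\bar\lambda:=CL/\sqrt T\le C\delta$. For $t>N$, let
$$\zeta_t=Z_t-\lambda(Z_t^2-\mathbb E_NZ_t^2),\qquad \chi_t(u)=\mathbb E_{t-1}e^{iu\zeta_t},\qquad W=\sum_{t>N}\zeta_t.$$
Consider the condition that, almost surely,
$$|\chi_t(u)|\le e^{-c_*(u^2\wedge1)}\quad\text{for all }t>N\text{ and }|u|\le U.\tag{3.2}$$
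Each $\zeta_t$ is bounded and has conditional variance at least $\sigma^2/2$. Hence (3.2) always holds with $c_*=c$ and $U$ equal to a small constant $u_0\le1$. Constants $C_*$ may also depend on $c_*$.

**Lemma 3.3.2.** If (3.2) holds with $u_0\le U\le T^{1/4}$, then
$$\Big|\mathbb P(S_T\le b(Q_T))-\mathbb E\big[\Phi(w_N)+n\kappa T^{-3/2}J_N\big]\Big|\le\frac{C/U+C_*\Delta}{\sqrt T}.$$

*Proof.* **Step 1: comparison with a product.** For $|u|\le1$, write
$$e^{iu(z-\lambda z^2)}=1+iuz-(iu\lambda+u^2/2)z^2+g_u(z).$$
Differentiation shows that $g_u$ has Lipschitz constant at most $C(u^2\bar\lambda+|u|^3)$ on the range of the scores. The linear term has conditional mean zero. For $|u|>1$, the left side has Lipschitz constant at most $C|u|$. Put
$$M(u)=\begin{cases}|u|\bar\lambda\delta+u^2\delta+|u|^3,&|u|\le1,\\ |u|,&|u|>1.\end{cases}$$
The factor $e^{iu\lambda\mathbb E_NZ_t^2}$ is $\mathcal F_N$-measurable and has modulus one. Lemma 3.3.1 and the orthogonality of martingale increments therefore give
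$$\|\chi_t(u)-\mathbb E_j\chi_t(u)\|_2\le CM(u)\Lambda\sqrt{T-j}/T\qquad(N\le j<t).$$
We have the telescoping identity
$$\mathbb E_je^{iu\sum_{t>j}\zeta_t}-\prod_{t>j}\mathbb E_j\chi_t=\sum_{t>j}\mathbb E_j\Big[e^{iu\sum_{j<l<t}\zeta_l}(\chi_t-\mathbb E_j\chi_t)\Big]\prod_{l>t}\mathbb E_j\chi_l.$$
Using (3.2) and summing a geometric series, we obtain, for $|u|\le U$,
$$\mathbb E\Big|\mathbb E_je^{iu\sum_{t>j}\zeta_t}-\prod_{t>j}\mathbb E_j\chi_t\Big|\le C_*M(u)\frac{\Lambda\sqrt{T-j}}{T}\min\Big(T,\frac1{u^2\wedge1}\Big).\tag{3.3}$$

**Step 2: low frequencies.** Let $|u|\le T^{-1/4}$. Then $|u|\le\delta$ and $M(u)\le2\delta(|u|\bar\lambda+u^2)$. For $j=N$, the integral of (3.3) against $du/|u|$ over this range is at most $C_*\delta\Lambda L/\sqrt T$.

Lemma 2.2.1 gives $\mathbb E_NZ_t^3=\kappa+O(\delta)$ for $t>N$. Hence
$$\mathbb E_N\zeta_t=0,\qquad \mathbb E_N\zeta_t^2=\mathbb E_NZ_t^2-2\lambda\kappa+O(\bar\lambda\delta),\qquad \mathbb E_N\zeta_t^3=\kappa+O(\delta).$$
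Put $R=T(H_N-Q_N)\asymp T$ and $B(u)=T(\bar\lambda u^2+|u|^3)$. Expanding the logarithms and using $u^4\le\delta|u|^3$,
$$\prod_{t>N}\mathbb E_N\chi_t(u)=\exp\big\{-Ru^2/2+n\kappa(\lambda u^2-iu^3/6)+O(\delta B(u))\big\}.$$
Since $B(u)=o(Tu^2)$ uniformly in this range, the product is within $Ce^{-cTu^2}(\delta B(u)+B(u)^2)$ of
$$\hat G(u)=e^{-Ru^2/2}\big\{1+n\kappa(\lambda u^2-iu^3/6)\big\}.$$
The integral of this error against $du/|u|$ is at most $C(\delta L/\sqrt T+L^2/T)$.

**Step 3: high frequencies.** Let $T^{-1/4}<|u|\le U$. Choose $j$ so that $T-j=\lceil2L/(c_*(u^2\wedge1))\rceil$. Then $j\ge N$ for large $T$, and the product in (3.3) has modulus at most $T^{-2}$. Also, $M(u)/u^2\le C$ when $T^{-1/4}<|u|\le1$. Thus
$$\mathbb E|\mathbb E_Ne^{iuW}|\le\mathbb E\big|\mathbb E_je^{iu\sum_{t>j}\zeta_t}\big|\le T^{-2}+C_*\frac{\Lambda\sqrt L}{T}\max(|u|^{-1},|u|).$$
The integral against $du/|u|$ is at most $C_*\Lambda\sqrt L\,T^{-3/4}\le C_*\Delta/\sqrt T$. The corresponding integral of $|\hat G|$ is $O(1/T)$.

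**Step 4: inversion.** The function $\hat G$ is the Fourier–Stieltjes transform of
$$G(z)=\Phi(v)+n\kappa\phi(v)\Big(\frac{\lambda v}{R}-\frac{v^2-1}{6R^{3/2}}\Big),\qquad v=z/\sqrt R,$$
and $|G'|\le C/\sqrt T$. Apply Proposition A.1 conditionally on $\mathcal F_N$ and take expectations. Steps 2 and 3 give
$$\mathbb E\sup_z|\mathbb P(W\le z\mid\mathcal F_N)-G(z)|\le\frac{C/U+C_*\Delta}{\sqrt T}.\tag{3.4}$$

By definition, $W/\sqrt T=S_T-S_N-b'(H_N)(Q_T-H_N)$. Since $|\sqrt{1+v}-1-v/2|\le v^2/2$ for $v\ge-1$,
$$|b(Q_T)-b(H_N)-b'(H_N)(Q_T-H_N)|\le CL(Q_T-H_N)^2.$$
By (3.1) and Proposition B.1, $\|Q_T-H_N\|_8\le C\Lambda/\sqrt T$. Outside an event of probability $C/T$, the right side above is therefore at most $CL\Lambda^2T^{-3/4}\le C\Delta/\sqrt T$.

Put $z_N=\sqrt T(b(H_N)-S_N)$. Outside the same event, $\{S_T\le b(Q_T)\}$ lies between $\{W\le z_N-C\Delta\}$ and $\{W\le z_N+C\Delta\}$. Finally, $G(z_N)=\Phi(w_N)+n\kappa T^{-3/2}J_N$. The lemma follows from (3.4) and the bound on $G'$. □

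### 3.3.3 The First Half

**Lemma 3.3.3.** Let $J^*=J(0,0,\sigma^2)$. Then
$$\max_{t\le N}|\mathbb EJ_t-J^*|\le C\Delta,\qquad |\mathbb Ef_N-N\kappa T^{-3/2}J^*|\le C\Delta/\sqrt T.$$

*Proof.* We use three properties of $f$ on $\mathcal D$.

- A derivative of any fixed order, with $j$ differentiations in $H$, is bounded by $CL^j$. Indeed, each derivative of $\Phi(w)$ is $\phi(w)$ times a polynomial in $w$, whose coefficients have degree at most $j$ in the derivatives of $b$.
- Both $F=f$ and $F=J$ satisfy $F_Q+F_{SS}/2=0$.
- We have $f(0,0,H)=0$ for every $H$. Consequently, $|f_{HH}|\le CL^2(|S|+Q)$.

The third property compensates for the large influence of the earliest subjects.

Let $(S,Q,H)$ be the state at time $t-1<N$, and let $z=Z_t/\sqrt T$. We first move $H$ to $H_t$, and then move $(S,Q)$ to $(S+z,Q+z^2)$. Both segments lie in $\mathcal D$. By the second property, the term in $z^2$ cancels, so
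$$F_t-F_{t-1}=F(S,Q,H_t)-F(S,Q,H)+\big[zF_S+z^3(F_{SQ}+F_{SSS}/6)\big](S,Q,H_t)+O(L/T^2).\tag{3.5}$$
Now expand in $\beta_t=H_t-H$, and use $\mathbb E_{t-1}\beta_t=\mathbb E_{t-1}z=0$.

For $F=J$, this gives
$$|\mathbb E[J_t-J_{t-1}]|\le CL^3\big(\|\beta_t\|_2^2+T^{-1/2}\|\beta_t\|_1+T^{-3/2}\big).$$
By (3.1), $\|\beta_t\|_4\le C(1/T+\delta\Lambda/t)$, so these bounds sum to at most $C\Delta$. Also, $H_0=\sigma^2+O(\delta)$ gives $|J_0-J^*|\le CL^2\delta$. This proves the first claim.

For $F=f$, put $\kappa_t=\mathbb E_{t-1}Z_t^3$. By (3.1),
$$\mathbb E_{t-1}[z\beta_t]=T^{-3/2}\kappa_t+\mathbb E_{t-1}[z\omega_t].$$
Thus the terms $z\beta_tf_{SH}$ and $z^3(f_{SQ}+f_{SSS}/6)$ together produce the main term $T^{-3/2}\kappa_tJ_{t-1}$. Since $\||S|+Q\|_2\le C\sqrt{t/T}$, the third property bounds the mean of the first difference on the right of (3.5) by $CL^2\sqrt{t/T}\,\|\beta_t\|_4^2$. The remainder $O(L^2|z|\beta_t^2)$ obeys the same bound. Collecting terms,
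$$\big|\mathbb E[f_t-f_{t-1}]-T^{-3/2}\mathbb E[\kappa_tJ_{t-1}]\big|\le CL^2\big(\sqrt{t/T}\,\|\beta_t\|_4^2+T^{-1/2}\|\omega_t\|_1+T^{-2}\big).$$
The right sides sum to at most
$$CL^2\big(1/T+(\delta^2\Lambda^2+\delta\Lambda L)/\sqrt T\big)\le C\Delta/\sqrt T.$$
The second claim now follows from $f_0=0$, $|\kappa_t-\kappa|\le C\delta_t$, $|J|\le CL$ and the first claim. □

### 3.3.4 Proofs of Theorems 3.1.1 and 3.2.1

Lemmas 3.3.2 and 3.3.3 give, uniformly in $|y|\le L$,
$$\Big|\mathbb P(S_T\le b(Q_T))-\mathbb E\Phi\Big(\frac{b(H_N)}{\sqrt{H_N}}\Big)-\frac{\kappa J^*}{\sqrt T}\Big|\le\frac{C/U+C_*\Delta}{\sqrt T}.\tag{3.6}$$

*Proof of Theorem 3.1.1.* Take $b(H)=y\sqrt H$. Then $J^*=(2y^2+1)\phi(y)/(6\sigma^3)$, and the approximation in (3.6) is exactly $\mathcal E_T(y)$.

Azuma's inequality shows that $\hat\sigma^2=Q_T-S_T^2/T$ is positive with probability at least $1-C/T$. In that event, $\tau_T\le y$ is equivalent to $S_T\le y'\sqrt{Q_T}$, where $y'=y(1+y^2/T)^{-1/2}$. We have $|y-y'|\le L^3/T$ for $|y|\le L$, and monotonicity handles $|y|>L$. Hence
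$$\sup_y|\mathbb P(\tau_T\le y)-\mathcal E_T(y)|\le\frac{C/U+C_*\Delta}{\sqrt T}.$$
Taking $U=u_0$ proves part 1.

By Lemma 2.2.1, $|\chi_t(u)-\mathbb Ee^{iuZ^*}|\le C|u|\delta$. In part 2 we have $\delta\to0$, so for each fixed $U$, condition (3.2) holds for all large $T$ with some $c_*(U)>0$. Let $T\to\infty$ and then $U\to\infty$.

Under Cramér's condition, there are $c_*>0$ and $c'\in(0,1)$, depending on the law of $Z^*$, such that (3.2) holds with $U=\max(u_0,c'/\delta)\le T^{1/4}$. This proves part 3. □

*Proof of Theorem 3.2.1.* Take $b=y\sigma$ and $U=u_0$ in (3.6), noting that $|J^*|\le C$. Let $\tilde H=T^{-1}\sum_t\mathbb E_N\mathbb E_{t-1}Z_t^2$. Then
$$\sigma^2\le\tilde H\le C,\qquad \mathbb E\tilde H-\sigma^2=T\cdot\texttt{regret},\qquad \|H_N-\tilde H\|_2\le C/\sqrt T.$$
The map $H\mapsto\Phi(y\sigma/\sqrt H)$ is Lipschitz on $H\ge\sigma^2/2$, uniformly in $y$. Therefore, for $|y|\le L$,
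$$\mathbb P(S_T\le y\sigma)=\mathbb E\Phi\big(y\sigma/\sqrt{\tilde H}\big)+O\big((1+\Delta)/\sqrt T\big).$$
The same Lipschitz bound and monotonicity give the upper bound. For the lower bound, take $y=1$ and use $\Phi(1)-\Phi(\sigma/\sqrt{\tilde H})\ge c(\tilde H-\sigma^2)$. □

# Chapter 4. Algorithm for Nearest Neighbor Allocation

Let $V_i(d)=Y_i^2(d)$ in the IPW case and $V_i(d)=(Y_i(d),Y_i^2(d))$ in the DR case. The algorithm estimates $\eta_d(x)=\mathbb E[V_i(d)\mid X_i=x]$. Fix any $\gamma\in(0,1)$ and a burn-in length $\rho$, and put $k_t=\lceil t^\gamma\rceil$.

**Algorithm 1.** At each time $t$, define the rule $a_t$ as follows.

1. If $t<\rho$, or if an arm has fewer than $k_t$ earlier subjects, use $a_t=(1/2,0,0)$.
2. Otherwise, let $\hat\eta_{t,d}(x)$ be the average of $V_i(d)$ over the $k_t$ subjects nearest to $x$ among those with $i<t$ and $D_i=d$. Distances are Euclidean, and ties are broken by index.
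3. Substitute $\hat\eta_{t,d}$ for $\eta_d$ in the formula for $a^*$, clipping the estimate of $v_d$ to $[\underline v,\overline Y^2]$.

Step 3 applies a fixed Lipschitz map that sends $(\eta_1(x),\eta_0(x))$ to $a^*(x)$.

The IPW case with $\gamma=1/2$ is the design of Kato (2020), with coin flips in the first two rounds. We use the deterministic number of neighbors from Chapter 5 of that thesis; its Chapter 4 lets the number depend on the arm counts. The DR case is the nearest neighbor version of the design of Kato et al. (2020).

# Chapter 5. Theoretical Analysis

## 5.1 Accuracy and Stability of the Allocation

We add two assumptions. In the IPW case, they are Assumptions 5.1.1 and 5.1.2 of Kato (2020).

**Assumption 5.1.1.** The functions $\eta_0$ and $\eta_1$ are continuous.

**Assumption 5.1.2.** The law $P_X$ has a density that is bounded above and away from zero on $[0,1]^m$.

Let $\psi(r)=\max_d\sup_{\|x-x'\|\le r}|\eta_d(x)-\eta_d(x')|$. Constants may now also depend on $m,\gamma,\rho,\psi$ and the density bounds. All results in this chapter concern Algorithm 1 under these assumptions.

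**Lemma 5.1.1.** For all large $T$, Algorithm 1 is $(\delta,\Lambda)$-regular with
$$\delta=C\big(\psi(T^{-(1-\gamma)/m})+\sqrt L\,T^{-\gamma/2}+T^{-1/4}\big),\qquad \Lambda=CL^{\max(3m+2,\,2/\gamma)}.$$

The accuracy part is a variant of the consistency result of Yang and Zhu (2002). The new part is stability. Both are proved in Section 5.4.1.

With $A=5+2\max(3m+2,2/\gamma)$, the lemma gives $\Delta\le C\Delta_T$, where
$$\Delta_T=(\log T)^A\big(\psi(T^{-(1-\gamma)/m})+T^{-\gamma/2}+T^{-1/4}\big).$$
In particular, $\Delta_T\to0$ whenever
$$\psi(r)=o(|\log r|^{-A})\quad\text{as }r\to0.\tag{5.1}$$
Hölder continuity with any positive exponent implies (5.1).

## 5.2 Analysis for Infinite Samples

**Theorem 5.2.1.** If (5.1) holds and $Z^*$ is non-lattice, then, uniformly in $y$,
$$\mathbb P(\tau_T\le y)=\Phi(y)+\frac{\kappa}{6\sigma^3\sqrt T}(2y^2+1)\phi(y)+o(T^{-1/2}).$$

Maximizing the second term gives the exact error of the normal approximation:
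$$\lim_{T\to\infty}\sqrt T\sup_y|\mathbb P(\tau_T\le y)-\Phi(y)|=\frac{2e^{-3/4}}{3\sqrt{2\pi}}\frac{|\kappa|}{\sigma^3}.$$
Thus the order $T^{-1/2}$ cannot be improved when $\kappa\ne0$. The leading error can be removed by the usual inversion (Hall, 1983). Let $\hat\kappa=T^{-1}\sum_t(\Gamma_t-\hat\theta_T)^3$.

**Corollary 5.2.1.** Under the conditions of Theorem 5.2.1, for each fixed $y$,
$$\mathbb P\Big(\theta\ge\hat\theta_T-\frac{\hat\sigma y}{\sqrt T}+\frac{\hat\kappa(2y^2+1)}{6\hat\sigma^2T}\Big)=\Phi(y)+o(T^{-1/2}).$$
For $y>0$, the uncorrected interval $\hat\theta_T\pm y\hat\sigma/\sqrt T$ has coverage $2\Phi(y)-1+o(T^{-1/2})$. Under Cramér's condition, both errors are $O(\Delta_T/\sqrt T)$.

## 5.3 Analysis for Finite Samples

**Theorem 5.3.1.** For every $T\ge3$,
$$\sup_y|\mathbb P(\tau_T\le y)-\Phi(y)|\le\frac{C(1+\Delta_T)}{\sqrt T}.$$
Under Cramér's condition, $\sup_y|\mathbb P(\tau_T\le y)-\mathcal E_T(y)|\le C'\Delta_T/\sqrt T$. The bounds of Theorem 3.2.1 hold with $\Delta_T$ in place of $\Delta$.

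The first bound needs no non-lattice condition. It is $O(T^{-1/2})$ under (5.1), and $o(T^{-1/2}\log^AT)$ under continuity alone. Since $T\cdot\texttt{regret}\le C\delta\to0$, the last statement recovers the original central limit theorem $K_T\to0$. That convergence can be much slower.

**Proposition 5.3.1.** In the IPW case, let $X_t$ be uniform, $Y_t(0)=1$ and $Y_t(1)=\sqrt{1+X_{t1}}$, where $X_{t1}$ is the first coordinate. Then $T\cdot\texttt{regret}\ge cT^{-3(1-\gamma)/m}$ for large $T$. In particular, for $\gamma=1/2$, $m\ge4$ and large $T$,
$$K_T\ge cT^{-3/(2m)},\qquad\text{whereas}\qquad \sup_y|\mathbb P(\tau_T\le y)-\Phi(y)|\le CT^{-1/2}.$$

## 5.4 Proofs

### 5.4.1 Proof of Lemma 5.1.1

Fix $s$, and use primes for the run in which $O_s$ is replaced by $O_s'$. Put
$$t_0=\lceil L^{2/\gamma}\rceil,\qquad k_*=k_{t_0}\asymp L^2,\qquad \bar p_t=\min(1,k_*/k_t),\qquad r_t=Kt^{-(1-\gamma)/m},$$
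where $K$ is a large constant. For large $T$, we have $t_0\ge\rho$ and $r_{t_0}\le1$.

**Step 1: concentration.** For $t_0\le t\le T$, partition $[0,1]^m$ into cubes of side $1/\lceil\sqrt m/r_t\rceil$. Each has mass of order $r_t^m$. Every closed ball $B(x,r_t)$ with $x\in[0,1]^m$ contains one cube and meets at most $C$ of them.

Choose $K$ so that $\varepsilon(t-1)$ times the mass of any cube is at least $4k_t$. Note that $k_t\ge L^2$ and $r_t^m\sum_{i<t}\bar p_i\le Ck_*$. Proposition B.2(a) and a union bound over cubes give the following, for all such $t$ and $x$, with probability at least $1-T^{-10}$.

- **(E1)** In both runs, $B(x,r_t)$ contains at least $k_t$ subjects $i<t$ from each arm.
- **(E2)** $\sum_{i<t}\bar p_i\,I[X_i\in B(x,r_t)]\le Ck_*$.

Next, let $\mathcal G_i$ be generated by $\mathcal F_i$, $O_s$, $O_s'$ and all of $X_1,\dots,X_T$. For $i\ne s$, the noise $e_i(d)=V_i(d)-\eta_d(X_i)$ is centered given $\mathcal G_{i-1}$ and $\xi_i$, and these determine both $D_i$ and $D_i'$. Moreover,
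$$\mathbb P(D_i\ne D_i'\mid\mathcal G_{i-1})=p_i:=|\pi_i(X_i)-\pi_i'(X_i)|.$$
Given $\mathcal G_0$, balls and differences of two balls select only polynomially many sets of indices (Proposition A.2). We apply Proposition B.2 to each set. With probability at least $1-T^{-10}$, the following hold for all $t$, $d$ and all such regions $B$. The sums run over $i<t$ with $i\ne s$ and $X_i\in B$.

- **(E3)** $|\sum c_ie_i(d)|\le C(L\sum|c_i|)^{1/2}$ for each of the sequences $c_i=I[D_i=d]$, $c_i=I[D_i'=d]$ and their difference.
- **(E4)** $\sum I[D_i\ne D_i']\le2\sum p_i+CL$.

We work on these events. Call $x$ *generic* at time $t$ if its distances to $X_1,\dots,X_{t-1},X_s'$ are distinct. Almost surely, almost every $x$ is generic, and so is $X_t$.

**Step 2: accuracy.** For $t\ge t_0$ and generic $x$, the neighbors in arm $d$ are all the earlier subjects of that arm in some ball of radius at most $r_t$. By (E3),
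$$|a_t(x)-a^*(x)|\le\delta_t:=C\big(\psi(r_t)+\sqrt{L/k_t}\big).$$
For $t<t_0$, take $\delta_t$ to be a large constant. Convexity of $[0,1]^m$ gives $\psi(r')\le(1+r'/r)\psi(r)$. Since $(1-\gamma)/m<1$, the average of the $\delta_t$ is at most the stated $\delta$.

**Step 3: the cascade is small.** We prove by induction on $t\ge t_0$ that
$$|a_t(x)-a_t'(x)|\le\bar p_t\quad\text{for all generic }x.\tag{5.2}$$
For $t\le s$, the two rules coincide. Let $t>s$. The induction hypothesis, together with $\bar p_i=1$ for $i<t_0$, gives $p_i\le\bar p_i$ for all $i<t$ with $i\ne s$. Let $q$ be the number of these subjects with $X_i\in B(x,r_t)$ and $D_i\ne D_i'$. By (E2) and (E4), $q\le Ck_*$.

Fix $d$. Let $B$ and $B'$ be the smallest balls around $x$ that contain the $k_t$ neighbors in the two runs. Both lie in $B(x,r_t)$. By symmetry, assume $B\subset B'$. For $i\ne s$, the indicator of being a neighbor changes between the runs by
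$$I[X_i\in B]\big(I[D_i'=d]-I[D_i=d]\big)+I[X_i\in B'\setminus B]\,I[D_i'=d].$$
The first term is nonzero for at most $q$ subjects. Both runs use exactly $k_t$ neighbors, so the second term is nonzero for at most $q+1$ subjects.

Subtract $\eta_d(x)$ from every summand in both averages. For $i\ne s$, each summand is then $e_i(d)$ plus a bias of size at most $\psi(r_t)$. Apply (E3) to $B$ and to $B'\setminus B$, and bound the contribution of subject $s$ by a constant. This gives
$$k_t|\hat\eta_{t,d}(x)-\hat\eta_{t,d}'(x)|\le(2q+1)\psi(r_t)+C\sqrt{L(q+1)}\le Ck_*\big(\psi(r_{t_0})+L^{-1/2}\big).$$
The last factor tends to zero as $T\to\infty$. Since the rule is a Lipschitz function of the estimates, (5.2) follows for large $T$, uniformly in $s$ and $t$.

**Step 4: the cascade is local.** If $s<t_0$, stability follows from $|a_t-a_t'|\le C\le Ct_0/s$. So let $s\ge t_0$.

By (E1), the rules at time $t>s$ agree at a generic $x$ unless $B(x,r_t)$ contains $X_s$, $X_s'$, or some $X_i$ with $s<i<t$ and $D_i\ne D_i'$. Call $s<i_1<\dots<i_j\le T$ a *chain* if:

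- $D_{i_l}\ne D_{i_l}'$ and $p_{i_l}\le\bar p_{i_l}$ for every $l$;
- $X_{i_1}$ is within $r_{i_1}$ of $X_s$ or $X_s'$;
- $X_{i_l}$ is within $r_{i_l}$ of $X_{i_{l-1}}$ for $l\ge2$.

On (E1)–(E4), the observation above and (5.2) show that every disagreement after time $s$ is the end of a chain.

We bound the unconditional probability that fixed indices form a chain. Given $\mathcal G_0$, successive conditioning bounds the probability of the first requirement by $\prod_l\bar p_{i_l}$. The other two requirements are $\mathcal G_0$-measurable and have probability at most $2\prod_lCr_{i_l}^m$. Since $\sum_{i\le T}\bar p_ir_i^m\le Ck_*L\le CL^3$, the expected number of chains of length $j$ is at most
$$2(CL^3)^j/j!.$$
This is below $T^{-10}$ for some $j$ of order $L^3$. Any longer chain begins with a chain of this length.

Hence, with probability at least $1-3T^{-10}$, the rules $a_t$ and $a_t'$ agree almost everywhere outside $B(X_s,jr_s)\cup B(X_s',jr_s)$. Combining this with (5.2),
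$$\int|a_t-a_t'|\,dP_X\le C(jr_s)^m\frac{k_*}{k_t}\le CL^{3m+2}\frac{s^{\gamma-1}}{t^\gamma}\le\frac{CL^{3m+2}}{s}.\qquad\square$$

### 5.4.2 Proofs of Theorems 5.2.1 and 5.3.1 and Corollary 5.2.1

The theorems follow by inserting Lemma 5.1.1 into Theorems 3.1.1 and 3.2.1. Bounded values of $T$ are absorbed into the constants.

For the corollary, use accuracy, Lemma 2.2.1 and Azuma's inequality. With probability at least $1-C/T$,
$$\Big|T^{-1}\sum_tZ_t^j-\mathbb EZ^{*j}\Big|\le C\delta\qquad(j=1,2,3).$$
For large $T$, this implies $|\hat\kappa/\hat\sigma^3-\kappa/\sigma^3|\le C\delta$. The one-sided event then lies between the two events
$$\Big\{\tau_T\le y-\frac{\kappa(2y^2+1)}{6\sigma^3\sqrt T}\pm\frac{C(1+y^2)\delta}{\sqrt T}\Big\}.$$
At either threshold, $\mathcal E_T$ equals $\Phi(y)+O(\delta/\sqrt T)$, which proves the first claim. For the two-sided interval, the correction terms cancel because $(2y^2+1)\phi(y)$ is even. □

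### 5.4.3 Proof of Proposition 5.3.1

Let $t\ge T/2$, and fix $x$ with $x_1\le\vartheta r_t$ for a small constant $\vartheta>0$. Consider the earlier subjects in $B(x,r_t)$ whose first coordinate is at most $4\vartheta r_t$. Their expected number is at most $4\vartheta r_t(2r_t)^{m-1}t\le k_t/4$.

By Markov's inequality and (E1), with probability at least $1/3$, at least half of the treated neighbors of $x$ have first coordinate above $4\vartheta r_t$. In that event,
$$\hat\eta_{t,1}(x)\ge1+2\vartheta r_t\ge\nu_1(x)+\vartheta r_t,\qquad \hat\eta_{t,0}(x)=\nu_0(x).$$
Hence $\pi_t(x)-\pi^*(x)\ge cr_t$. Since $\mathcal V$ is strongly convex in $\pi$, the excess variance at $x$ is at least $cr_t^2$. Integrating over the slab $\{x_1\le\vartheta r_t\}$ gives $\mathbb EZ_t^2-\sigma^2\ge cr_t^3$. Summing over $t\ge T/2$ proves the regret bound. The other claims follow from Theorem 5.3.1, because $\Delta_T\to0$ and $3/(2m)<1/2$. □

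# Chapter 6. Conclusion

Learning the optimal allocation by nearest neighbors leaves the distribution of the studentized estimator unchanged through order $T^{-1/2}$, in every fixed dimension. A slowly learned allocation lengthens the confidence interval, but it does not affect coverage at this order.

Our results require bounded outcomes and a deterministic number of neighbors. We have not optimized the constants or the powers of $\log T$, which grow with the dimension. Whether continuity alone gives the bound $O(T^{-1/2})$, with no logarithmic factor, remains open.

# Appendix

## A Mathematical Tools

**Proposition A.1** (Esseen's inequality; Feller, 1971, Section XVI.3, Lemma 2). Let $F$ be a distribution function with mean zero and characteristic function $\hat F$. Let $F-G$ vanish at $\pm\infty$, and let $|G'|\le M$. Suppose that $G'$ has a continuously differentiable Fourier transform $\hat G$ with $\hat G(0)=1$ and $\hat G'(0)=0$. Then, for $U>0$,
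$$\sup|F-G|\le\frac1\pi\int_{-U}^U\frac{|\hat F(u)-\hat G(u)|}{|u|}\,du+\frac{24M}{\pi U}.$$

**Proposition A.2** (Devroye et al., 1996, Chapter 13). Closed balls in $\mathbb R^m$ select at most $(T+1)^{m+2}$ different subsets of $T$ given points.

## B Inequalities for Dependent Variables

**Proposition B.1** (Burkholder's and Minkowski's inequalities; Hall and Heyde, 1980, Theorem 2.10). For martingale differences $d_i$ and $p\ge2$, we have $\|\sum d_i\|_p\le C_p(\sum\|d_i\|_p^2)^{1/2}$.

**Proposition B.2.** Let $\ell>0$, and let the sums below have at most $T$ terms.

(a) Let $I_i\in[0,1]$ be adapted, with conditional means $p_i$. Each of the bounds $\sum I_i\le2\sum p_i+\ell$ and $\sum I_i\ge\frac12\sum p_i-\ell$ fails with probability at most $e^{-\ell}$.

(b) (Azuma's inequality with a random number of terms.) Let $d_i$ be real martingale differences with $|d_i|\le M$, and let $c_i\in\{-1,0,1\}$ be predictable. The bound $|\sum c_id_i|\le M(2\ell\sum|c_i|)^{1/2}$ fails with probability at most $2Te^{-\ell}$.

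*Proof.* For (a), apply Markov's inequality to the supermartingales $\exp\sum(I_i-2p_i)$ and $\exp\sum(p_i/2-I_i)$. For (b), apply it to $\exp\sum(uc_id_i-u^2M^2|c_i|/2)$ with $u=\pm\sqrt{2\ell/j}/M$, and take a union bound over the values $j=1,\dots,T$ of $\sum|c_i|$. □
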